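\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A one-exchange proof of submodularity for competitive facility
location with limited choice rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that a customer patronizes a company when at most
$\gamma$ of its open facilities are taken into consideration.
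Chen, Zhang, Wang, Gelareh, and Dai showed that this probability is a submodular
function of the set of open facilities for every $\gamma\ge1$, and built a
branch-and-cut approach on this theorem.
We give a proof that consists of one exchange between two consideration sets and
one identity between four numbers.
It starts from the definition and needs no ordering of the utilities, no formula
for the marginal gain, and no auxiliary submodular function.
For $\gamma=1$, we also derive their convex hull description from an explicit
convex combination.
\end{abstract}

\section{Introduction}

A company that enters an occupied market must decide which of $n$ candidate
facilities to open.
Its revenue depends on how the customers divide their demand between these
facilities and the competitors, who are aggregated into an outside option.
Under the \emph{limited choice rule} of \citet{Lin2021}, a customer keeps at most
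$\gamma$ of the open facilities, the most attractive ones, and chooses among them
and the outside option with probabilities proportional to the utilities.

Fix a customer.
Let $u_j\ge0$ be the utility of facility $j\in[n]:=\{1,\dots,n\}$, and let
$u_0>0$ be that of the outside option.
If the facilities in $\cS\subseteq[n]$ are open, the company captures the
customer with probability
\begin{equation}\label{eq:Phi}
\Phi(\cS)=\max\left\{\frac{\sum_{j\in\cA}u_j}{\sum_{j\in\cA}u_j+u_0}\,:\,
\cA\subseteq\cS,\ |\cA|\le\gamma\right\}.
\end{equation}
The extreme cases $\gamma\ge n$ and $\gamma=1$ are the \emph{proportional} and
the \emph{partially binary} choice rules.

Our subject is the main structural theorem of \citet[Theorem~3.2]{Chen2024},
which states that $\Phi$ is submodular for every $\gamma$.
This theorem makes the inequalities of \citet{Nemhauser1981} valid for the
hypograph of $\Phi$.
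The mixed integer linear formulations and lifted inequalities of
\citet{Chen2024} are derived from it.

\subsection{Literature review}

Submodularity was already known for the proportional rule
\citep{Benati2002,Ljubic2018} and for the maximum function that arises under the
partially binary rule \citep{Nemhauser1981}.
For general $\gamma$, \citet{Chen2024} computed the marginal gain of a facility
in closed form and showed that it decreases.
The theorem also follows by combining two classical facts.
First, the weighted rank function of a matroid is nondecreasing and submodular
\citep{Nemhauser1978}.
Second, a nondecreasing concave function of a nondecreasing submodular function
is submodular; see, e.g., \citet{LinBilmes2011} and \citet{Bilmes2017}.
This combination is the simplest earlier route that we know of.

Exchanging elements between two optimal solutions is a standard technique in
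matroid theory and discrete convex analysis, where it is used, in particular,
for weighted rank functions; see \citet{Murota2003} and \citet{Shioura2012}.
This is the closest precedent for our argument.
The exchange below is the elementary uniform-matroid case of symmetric basis
exchange \citep{Brualdi1969}, with empty places allowed.

For $\gamma=1$, \citet[Theorem~3.8]{Chen2024} also proved that $n$ inequalities
of \citet{Nemhauser1981}, together with the variable bounds, describe the convex
hull of the hypograph.
\citet{Guo2025} used this result for a sequential location problem and linked it
to an extended formulation by linear programming duality.
Our proof of it borrows the systematic sampling scheme of \citet{Madow1949}.

\subsection{Contributions}

The theorems and the general techniques are due to the authors cited above.
What we contribute is a pair of short proofs that rely on no other result.
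\begin{itemize}
\item We prove the submodularity of $\Phi$ for all $\gamma\ge1$ by applying an
exchange directly to \eqref{eq:Phi}.
Of the four maxima in the submodular inequality, two only have to be bounded from
below, so feasible solutions suffice for them.
A single exchange supplies both solutions and conserves total utility.
What remains is the identity $cd-ab=(a-c)(a-d)$, valid whenever $a+b=c+d$.
\item For $\gamma=1$, we write each point of the proposed polyhedron as an
average of points of the hypograph.
This replaces the minimization lemma and the perturbations of fractional extreme
points in \citet[Appendix~B]{Chen2024}.
\end{itemize}

\subsection{Organization and Notations}

Section~\ref{sect:prob} states the property to be proved and lists the steps of
the earlier proofs.
Section~\ref{sect:exchange} gives the new proof.
Section~\ref{sect:hull} treats the convex hull, and Section~\ref{sect:concl}
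concludes.
References to \citet{Chen2024} are to the arXiv version.

We write $u(\cA)=\sum_{j\in\cA}u_j$ and $(z)^+=\max\{z,0\}$, and we shorten
$\cS\cup\{j\}$ to $\cS\cup j$.
The vector $x^{\cS}\in\{0,1\}^n$ has its ones in the positions of $\cS$.

\section{Problem formulation}\label{sect:prob}

This section fixes the inequality that we have to prove.
It then records, for comparison only, how that inequality was obtained before.

\subsection{The submodular inequality for $\Phi(\cS)$}

\begin{definition}\label{def:sub}
A function $\Psi:2^{[n]}\to\R$ is called submodular when
\begin{equation*}
\Psi(\cT)+\Psi(\cS\cup j)\ \ge\ \Psi(\cT\cup j)+\Psi(\cS)
\end{equation*}
holds for every $\cS\subseteq\cT\subseteq[n]$ and every $j\in[n]\setminus\cT$.
\end{definition}

We say that $\cA$ is \emph{feasible for} $\cS$ if $\cA\subseteq\cS$ and
$|\cA|\le\gamma$, and \emph{optimal for} $\cS$ if it also attains the maximum in
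\eqref{eq:Phi}.
The objective value of $\cA$ in \eqref{eq:Phi} equals
\begin{equation}\label{eq:value}
1-\frac{u_0}{u_0+u(\cA)},
\end{equation}
so the optimal sets are the feasible sets of largest total utility.

\subsection{Steps of the earlier proofs}\label{sect:earlier}

Let $r(\cS)$ be the total utility of an optimal set for $\cS$.
The proof of \citet{Chen2024} sorts the utilities so that
$u_1\ge\dots\ge u_n\ge u_{n+1}:=0$.
It tracks the $\gamma$-th largest utility $\theta(\cS)$ in $\cS$, taken to be $0$
if $|\cS|<\gamma$.
Two lemmas identify an optimal set and state that $r$ and $\theta$ are
nondecreasing.
A three-case description of how the optimal set changes then leads to
\begin{equation*}
\Phi(\cS\cup j)-\Phi(\cS)=
\frac{u_0\,(u_j-\theta(\cS))^+}
{\bigl(r(\cS)+(u_j-\theta(\cS))^++u_0\bigr)\bigl(r(\cS)+u_0\bigr)}.
\end{equation*}
This expression is estimated twice, once in $r$ and once in $\theta$.

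The classical route is brief as long as its two ingredients are quoted.
To make it self-contained, one can sort the utilities, identify an optimal set,
and sum by parts to get
\begin{equation*}
r(\cS)=\sum_{k=1}^n(u_k-u_{k+1})\min\{\gamma,|\cS\cap[k]|\}.
\end{equation*}
One then shows that each summand, and hence $r$, is nondecreasing and submodular.
Finally, one proves the composition rule and applies it to
$z\mapsto z/(z+u_0)$.

\section{A proof of submodularity based on one exchange}\label{sect:exchange}

We now prove the theorem and then illustrate the exchange on a small instance.

\begin{theorem}[\citealp{Chen2024}]\label{thm:main}
For every integer $\gamma\ge1$, the function $\Phi$ in \eqref{eq:Phi} is
submodular.
\end{theorem}

\begin{proof}
Let $\cS\subseteq\cT\subseteq[n]$ and $j\in[n]\setminus\cT$.
Take $\cA$ optimal for $\cT\cup j$ and $\cB$ optimal for $\cS$.
Write $\cA$ in the top row and $\cB$ in the bottom row of a $2\times\gamma$
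table, with each common element above itself and unused cells left empty.
Exchange the two cells of the column that contains $j$, if there is one.

No facility appears in two columns, so the new top and bottom rows list sets
$\cC$ and $\cD$ without repetition.
Since $j\notin\cB$, the top row is now free of $j$, and the bottom row has gained
at most $j$.
Hence $\cC$ is feasible for $\cT$, and $\cD$ is feasible for $\cS\cup j$.

Let $a,b,c,d>0$ be the total utilities of $\cA,\cB,\cC,\cD$, each increased by
$u_0$.
We have $c+d=a+b$, because the table has kept its entries.
We also have $c,d\le a$, because $\cC$ and $\cD$ are feasible for $\cT\cup j$.
Thus $cd-ab=(a-c)(a-d)\ge0$, and \eqref{eq:value} gives
\begin{equation*}
\Phi(\cT)+\Phi(\cS\cup j)\ \ge\ 2-u_0\,\frac{c+d}{cd}\ \ge\
2-u_0\,\frac{a+b}{ab}\ =\ \Phi(\cT\cup j)+\Phi(\cS).\qedhere
\end{equation*}
\end{proof}

The proof never determines which facility $j$ displaces from the customer's
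consideration set.
Whatever happens to lie below $j$ in the table will do, even if the resulting
sets are not optimal.
This is why neither the ordering nor the formulas of
Section~\ref{sect:earlier} are needed.

\begin{example}
Let $\gamma=3$, $u_0=10$, $(u_1,\dots,u_5)=(5,4,3,2,1)$, $\cS=\{2,4,5\}$,
$\cT=\{2,3,4,5\}$, and $j=1$.
One admissible table and its exchange are
\begin{equation*}
\begin{array}{c|ccc}
\cA&2&\mathbf{1}&3\\
\cB&2&\mathbf{4}&5
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{c|ccc}
\cC&2&\mathbf{4}&3\\
\cD&2&\mathbf{1}&5
\end{array}
\end{equation*}
Here $(a,b,c,d)=(22,17,19,20)$ and $cd-ab=380-374=3\cdot2$.
The set $\cD=\{1,2,5\}$ suffices for the proof, although the optimal set for
$\cS\cup j$ is $\{1,2,4\}$.
\end{example}

\begin{remark}
The assumption $u_0>0$ is also made in \citet[Section~2.2]{Chen2024}.
If $u_0=0$ and $0/0$ is read as $0$, then $\Phi$ is the pointwise limit of the
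functions \eqref{eq:Phi} as $u_0\downarrow0$.
Theorem~\ref{thm:main} therefore holds in that case too.
\end{remark}

\section{A convex hull proof based on systematic sampling}\label{sect:hull}

We turn to the partially binary rule $\gamma=1$ and to the mixed 0-1 set
\begin{equation*}
\X=\{(w,x^{\cS}):\cS\subseteq[n],\ w\in\R,\ w\le\Phi(\cS)\}.
\end{equation*}
Put $p_j=u_j/(u_j+u_0)$, and number the facilities so that
$p_1\ge\dots\ge p_n\ge p_{n+1}:=0$.
Then $\Phi(\varnothing)=0$, and $\Phi(\cS)=\max_{j\in\cS}p_j$ for nonempty $\cS$.
For $\ell\in[n]$, define the affine function
\begin{equation*}
f_\ell(x)=p_{\ell+1}+\sum_{j=1}^{n}(p_j-p_{\ell+1})^+x_j
=p_{\ell+1}+\sum_{j=1}^{\ell}(p_j-p_{\ell+1})\,x_j .
\end{equation*}

\begin{theorem}[\citealp{Chen2024}]\label{thm:hull}
For $\gamma=1$,
\begin{equation*}
\conv(\X)=\{(w,x)\in\R\times[0,1]^n: w\le f_\ell(x),\ \forall\,\ell\in[n]\}.
\end{equation*}
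\end{theorem}

The idea is to wind consecutive arcs of lengths $x_1,\dots,x_n$ around a circle
of length one and to open the facilities whose arcs cover a random point.
Facility $j$ is then open with probability $x_j$, and one fixed inequality
$w\le f_\ell(x)$ is tight for every outcome.
Appendix~\ref{app:hull} contains the full proof.

\section{Conclusions}\label{sect:concl}

The submodularity of the probability function under the limited choice rule can
be proved without computing that function or its marginal gains.
One exchange turns optimal consideration sets for $\cT\cup j$ and $\cS$ into
feasible ones for $\cT$ and $\cS\cup j$.
The two new denominators have the same sum as the old ones and a product that is
no smaller, which gives the theorem.
For the partially binary rule, the convex hull description follows in a similarly
direct way from one explicit average.

\begin{thebibliography}{99}

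\bibitem[Benati and Hansen(2002)]{Benati2002}
S.~Benati and P.~Hansen.
The maximum capture problem with random utilities: Problem formulation and
algorithms.
\emph{Eur. J. Oper. Res.}, 143(3):518--530, 2002.

\bibitem[Bilmes and Bai(2017)]{Bilmes2017}
J.~A. Bilmes and W.~Bai.
Deep submodular functions.
arXiv:1701.08939, 2017.

\bibitem[Brualdi(1969)]{Brualdi1969}
R.~A. Brualdi.
Comments on bases in dependence structures.
\emph{Bull. Austral. Math. Soc.}, 1:161--167, 1969.

\bibitem[Chen et~al.(2024)]{Chen2024}
W.-K. Chen, W.-Y. Zhang, Y.-R. Wang, S.~Gelareh, and Y.-H. Dai.
An efficient branch-and-cut approach for large-scale competitive facility
location problems with limited choice rule.
arXiv:2406.05775, 2024.

\bibitem[Guo et~al.(2025)]{Guo2025}
Y.-Q. Guo, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai.
An efficient branch-and-cut approach for the sequential competitive facility
location problem under partially binary rule.
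arXiv:2508.08135, 2025.

\bibitem[Lin and Bilmes(2011)]{LinBilmes2011}
H.~Lin and J.~Bilmes.
A class of submodular functions for document summarization.
In \emph{Proc. ACL-HLT}, pages 510--520, 2011.

\bibitem[Lin and Tian(2021)]{Lin2021}
Y.~H. Lin and Q.~Tian.
Branch-and-cut approach based on generalized Benders decomposition for facility
location with limited choice rule.
\emph{Eur. J. Oper. Res.}, 293(1):109--119, 2021.

\bibitem[Ljubi\'c and Moreno(2018)]{Ljubic2018}
I.~Ljubi\'c and E.~Moreno.
Outer approximation and submodular cuts for maximum capture facility location
problems with random utilities.
\emph{Eur. J. Oper. Res.}, 266(1):46--56, 2018.

\bibitem[Madow(1949)]{Madow1949}
W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Ann. Math. Statist.}, 20(3):333--354, 1949.

\bibitem[Murota(2003)]{Murota2003}
K.~Murota.
\emph{Discrete Convex Analysis}.
SIAM, Philadelphia, 2003.

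\bibitem[Nemhauser and Wolsey(1981)]{Nemhauser1981}
G.~L. Nemhauser and L.~A. Wolsey.
Maximizing submodular set functions: Formulations and analysis of algorithms.
\emph{Ann. Discrete Math.}, 11:279--301, 1981.

\bibitem[Nemhauser et~al.(1978)]{Nemhauser1978}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Math. Program.}, 14:265--294, 1978.

\bibitem[Shioura(2012)]{Shioura2012}
A.~Shioura.
Matroid rank functions and discrete concavity.
\emph{Japan J. Indust. Appl. Math.}, 29:535--546, 2012.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:hull}}\label{app:hull}

\begin{proof}
For all $\ell\in[n]$ and $\cS\subseteq[n]$, we have $f_\ell(x^{\cS})\ge0$, and
$f_\ell(x^{\cS})\ge p_{\ell+1}+(p_j-p_{\ell+1})^+\ge p_j$ for each $j\in\cS$.
Hence $f_\ell(x^{\cS})\ge\Phi(\cS)$, which proves the inclusion ``$\subseteq$''.

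Conversely, let $(w,x)$ belong to the right-hand side.
Put $s_0=0$ and $s_j=x_1+\dots+x_j$.
Let $\ell$ be the largest index in $[n]$ with $s_\ell\le1$; it exists because
$x_1\le1$.
For $t\in[0,1)$, let
\begin{equation*}
\cS_t=\{j\in[n]:[s_{j-1},s_j)\cap(t+\Z)\ne\varnothing\}.
\end{equation*}
Since $x_j\le1$, the set of those $t$ for which $j\in\cS_t$ has length $x_j$.
Thus $\int_0^1x^{\cS_t}\,dt=x$.
Moreover, $\Phi(\cS_t)=f_\ell(x^{\cS_t})$ for every $t$:
\begin{itemize}
\item[(i)] If $t<s_\ell$, then $\cS_t$ contains exactly one index $j\le\ell$, and
both sides equal $p_j$.
\item[(ii)] If $t\ge s_\ell$, then $\cS_t$ contains no index $j\le\ell$.
It is empty if $\ell=n$, and otherwise it contains $\ell+1$ because
$t<1<s_{\ell+1}$.
Both sides equal $p_{\ell+1}$.
\end{itemize}
Let $\delta=f_\ell(x)-w\ge0$.
The points $(\Phi(\cS_t)-\delta,\,x^{\cS_t})$ lie in $\X$ and take finitely many
values.
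As $f_\ell$ is affine, their average over $t\in[0,1)$ is
$(f_\ell(x)-\delta,\,x)=(w,x)$.
Therefore $(w,x)\in\conv(\X)$.
\end{proof}

\end{document}
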